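# How Wide Must a High-Order Dynamic Graph Neural Network Be? A Trichotomy for Temporal Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of Dynamic Graph Neural Networks (DyGNNs) is commonly measured by Dynamic Weisfeiler–Lehman tests. These tests encode whole interaction histories injectively, which no continuous encoder of fixed dimension can do. Moreover, the first test already decides isomorphism when timestamps are distinct. We determine instead which temporal motif statistics a DyGNN of order $k$ and *bounded width* can compute. Every statistic with continuous time kernels has two thresholds: its treewidth, and a new parameter that we call its coupled treewidth. At orders below the first, no network computes it. From the second on, one network of constant size does. In between, the necessary and sufficient encoding size is $\Theta(m)$ for histories of length $m$. The lower bound is unconditional, and allows arbitrary continuous layers and infinite precision. For motifs with a time window it survives an additive error of $\Omega(m)$. This gives a hierarchy that is strict at every order, even without simultaneous events. The main tool is a Borsuk–Ulam argument for multiparty communication with real-valued messages.

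## 1 Introduction

DyGNNs learn from timestamped interactions. Much of the structure of such data lies in temporal motifs, which are small patterns of interactions occurring close together in time (Paranjape et al., 2017). Motivated by temporal triangles, Wang et al. (2024) asked for DyGNNs whose high-order expressive power can be proved and quantified. They introduced the $k$-dimensional Dynamic WL tests ($k$-DWL), and the pair-based network HopeDGN with its Multi-Interacted Time Encoding (MITE). They showed that HopeDGN matches 2-DWL if all its maps are injective.

Two obstacles keep this from telling us what a higher order is good for. First, if timestamps are distinct, one round of 1-DWL lists the timestamps at every node. Each timestamp occurs at exactly two nodes, so these lists determine the graph, and higher tests add nothing. Second, a continuous injective encoding of $m$ timestamps needs $m$ coordinates, whereas a real network has a fixed width and histories keep growing. *What can a DyGNN of order $k$ compute when it cannot afford to copy the histories?*

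We answer this for every order and every temporal motif statistic with continuous kernels. Our contributions are as follows.

- **A complete classification (Theorem 1).** At order $k$, a statistic is computable at constant size, or requires size $\Theta(m)$, or is not computable at all. No intermediate growth occurs, and two treewidth parameters decide the case.
- **A robust strict hierarchy (Theorem 2).** A windowed motif on $n$ nodes requires order $n-1$ at bounded width, even approximately and even if it is a star. Encoders that read histories as MITE does cannot count windowed triangles at bounded width, at any order.
- **A lower-bound method (Proposition 4).** High-order encoders have overlapping inputs, as in number-on-the-forehead communication. We give a topological lower bound for that model with continuous messages. For multilinear forms it is tight up to a factor depending only on the number of players.

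## 2 Related Works

**Expressive power of DyGNNs.** Souza et al. (2022), Gao & Ribeiro (2022) and Wang et al. (2024) compare temporal architectures by the graphs that they distinguish. Sandfelder et al. (2026) place windowed motif features in a temporal WL hierarchy. Madathil et al. (2026) prove a Lovász-type theorem for temporal patterns and study the complexity of counting them. Our middle regime is invisible to distinguishing power, since the networks there do distinguish the relevant graphs once they are wide enough.

**Motif counting in static graphs.** The folklore $k$-WL test determines homomorphism counts from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). For a linear combination of such counts, the least sufficient order is the largest treewidth that occurs (Neuen, 2024; Lanzinger & Barceló, 2024). This is the closest earlier classification. It has one threshold, and we show that time splits it in two. We reuse the interpolation method of Curticapean et al. (2017), the construction of Cai et al. (1992), and its analysis by graph searching (Dawar & Richerby, 2007).

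**Width and communication.** Loukas (2020) and Sanford et al. (2023) derive width bounds from communication at finite precision. Wagstaff et al. (2022) apply the Borsuk–Ulam theorem to the latent dimension of Deep Sets. Abelson (1980) bounds two-party communication with smooth real messages. The number-on-the-forehead model is due to Chandra et al. (1983), and Babai et al. (1992) proved strong lower bounds for it with bits as messages. We know of no earlier such bounds for arbitrary continuous messages and three or more players.

## 3 Preliminaries

**Dynamic graph.** A dynamic graph $G$ has a finite nonempty node set $V$. Each pair has a *history* $A_{uv}=A_{vu}$, a finite multiset of real timestamps, and $A_{uu}=\emptyset$. These are the rows of the historical adjacency tensor of Wang et al., with the query time suppressed. We identify a multiset with its counting measure. Let $\mathcal G(n,m)$ be the set of graphs with at most $n$ nodes and at most $m$ events per pair.

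A function of multisets is *continuous* if it is continuous in their elements whenever their sizes are fixed. Graphs with distinct timestamps are dense in $\mathcal G(n,m)$. Restricting to them therefore does not change the worst-case error of a continuous network on a continuous statistic.

**DyGNNs of order $k$.** Let $k\ge1$. Each tuple $\mathbf s\in V^k$ starts with $\mathbf h^{(0)}(\mathbf s)=0$. For $w\in V$, let $A[\mathbf s,w]$ list all histories and equalities among the $k+1$ entries of $(\mathbf s,w)$. Let $\mathbf y^{(l)}(\mathbf s,w)$ list the embeddings $\mathbf h^{(l-1)}$ of all $(k+1)^k$ tuples formed from these entries. Layer $l\le L$ computes

$$
\begin{aligned}
\mathbf z^{(l)}(\mathbf s,w)&=\mathrm{ENC}_l\big(\mathbf y^{(l)}(\mathbf s,w),\,A[\mathbf s,w]\big)\in\mathbb R^{d_l},\\
\mathbf h^{(l)}(\mathbf s)&=\mathrm{UPDATE}_l\big(\mathbf h^{(l-1)}(\mathbf s),\ \{\!\{(\mathbf y^{(l)}(\mathbf s,w),\mathbf z^{(l)}(\mathbf s,w)):w\in V\}\!\}\big).
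\end{aligned}
$$

The output is a real function of $\{\!\{\mathbf h^{(L)}(\mathbf s):\mathbf s\in V^k\}\!\}$. All maps are continuous and otherwise arbitrary. The *encoding size* is $D=\sum_l d_l$, which is at most depth times width. Our lower bounds put no limit on the dimension of $\mathbf h$.

A *star encoder* reads only the histories between $w$ and the entries of $\mathbf s$, as in $k$-DWL and MITE. Global HopeDGN without node features is the case of order 2 with star encoders, where $d_l$ is the dimension of MITE.

**Temporal motif statistics.** A *pattern* $F$ is a finite loopless multigraph, with edge set $E$. A *kernel* is a continuous function $\kappa:\mathbb R^E\to\mathbb R$. For finitely supported signed measures $\nu=(\nu_e)_{e\in E}$, write $\kappa[\nu]=\int\kappa\prod_e d\nu_e$. Define

$$
\hom_{F,\kappa}(G)=\sum_{\varphi:V(F)\to V}\kappa\big[(A_{\varphi(e)})_{e\in E}\big].
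$$

Thus we place the pattern, choose one event for each edge, and score the chosen times. A *motif statistic* is a finite linear combination of such functions. By inclusion–exclusion, the class contains the sum $\mathrm{inj}_{F,\kappa}$ over injective $\varphi$.

## 4 Methods

We define the two thresholds (Sec. 4.1), state the classification (Sec. 4.2), and strengthen it for time windows (Sec. 4.3). We then isolate the underlying communication bound (Sec. 4.4). Appendix A states the results that we cite, and Appendix B contains all proofs.

### 4.1 Coupled treewidth

The *treewidth* $\mathrm{tw}(f)$ of a statistic $f$ is the least $k$ such that $f$ can be written using patterns of treewidth at most $k$.

Let $\pi$ be a partition of $E$. A kernel *factors over* $\pi$ if it equals $\prod_{B\in\pi}g_B(t_B)$ with each $g_B$ continuous. Let $V(B)$ be the set of endpoints of edges in $B$. Let $F^\pi$ be the simple graph on $V(F)$ formed by making each $V(B)$ a clique.

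The **coupled treewidth** $\mathrm{ctw}(f)$ is the least $k$ such that $f$ is a linear combination of terms $\hom_{F,\kappa}$, each with $\kappa$ factoring over some $\pi$ that satisfies $\mathrm{tw}(F^\pi)\le k$. A single block is always allowed, so $\mathrm{tw}(f)\le\mathrm{ctw}(f)<\infty$.

### 4.2 A trichotomy for bounded width

**Theorem 1.** *Let $f$ be a motif statistic and $k\ge1$.*

*(a) If $k\ge\mathrm{ctw}(f)$, a single DyGNN of order $k$ computes $f$ on all dynamic graphs.*

*(b) If $\mathrm{tw}(f)\le k<\mathrm{ctw}(f)$, then for every sufficiently large fixed $n$, the least encoding size of an order-$k$ DyGNN computing $f$ on $\mathcal G(n,m)$ is $\Theta(m)$. The upper bound is attained with constant depth and all dimensions $O(m)$.*

*(c) If $k<\mathrm{tw}(f)$, there are two graphs with different values of $f$ on which every DyGNN of order $k$ gives equal outputs.*

Parts (a) and (c) adapt static arguments. The main work is the lower bound in (b).

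For kernels built from Fourier time features, such as products of terms $\cos\omega(t_e-t_{e'})$, the two thresholds agree. In general they differ, even when every factor fits inside one encoder. For example, take a star with three leaves and double each edge. Match the six edges into three pairs, one for each pair of leaves. Score each pair by $b(t_e-t_{e'})$, where $b$ is an even bump function with $b(0)=1$, and multiply the scores. The pattern has treewidth 1, and each factor involves three nodes. But $F^\pi=K_4$, and order 2 needs size $\Omega(m)$ (see the end of Appendix B.1).

**Idea of the proof.** We build an $N$-dimensional family of histories with $O(N)$ events each. A group of sign changes acts on the family. An equivariant Borsuk–Ulam theorem finds a member at which no encoder notices these sign changes. At that member, each block of $\pi$ looks to the network like a single parity constraint. A Cai–Fürer–Immerman argument on $F^\pi$ then hides a violated constraint from the network, while $f$ still detects it.

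### 4.3 Time windows and a strict hierarchy

A *window kernel* is a nonnegative kernel that takes the value 1, is invariant under a common shift of all times, and vanishes when two times differ by more than some $\delta>0$.

**Theorem 2.** *Let $F$ be a simple graph with $n$ vertices, $r\ge2$ edges and no isolated vertex. Let $f=\mathrm{inj}_{F,\kappa}$ for a window kernel $\kappa$. Consider a DyGNN of order $k$ and encoding size $D$. Suppose that $k<n-1$, or that the network has star encoders and $F$ is not a star. If*

$$N:=\lfloor m/2^r\rfloor\ \ge\ 2^{r-1}n^{k+1}D,$$

*then there are $G,G'\in\mathcal G(n,m)$ with equal outputs, $f(G)=0$ and $f(G')\ge N$.*

The theorem remains true if nodes have unique identifiers. Its proof does not use the continuity of $\kappa$, so it also applies to ordinary $\delta$-temporal motifs with a prescribed order of events.

**Corollary 3.** *For $f$ as in Theorem 2, $\mathrm{ctw}(f)=n-1$, and one layer of order $n-1$ computes $f$ with $D=1$. In particular:*

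1. *A windowed star with $k+1$ leaves has treewidth 1. It needs size $\Theta(m)$ at order $k$, and size 1 at order $k+1$.*
2. *With star encoders of any fixed order, counting windowed triangles within error $o(m)$ needs size $\Omega(m)$. This includes Global HopeDGN.*

The second item has a simple remedy. If the encoder of $(u,v,w)$ reads $A_{uv}$ along with $A_{uw}$ and $A_{vw}$, one coordinate suffices.

### 4.4 Communication with continuous messages

A *continuous protocol* of cost $c$ on inputs $(x_e)_{e\in E}$ announces $c$ real numbers in turn. Each is a continuous function of the earlier numbers and of all inputs except a specified one. The output is any function of this transcript.

The *partition rank* $\mathrm{PR}(T)$ of a multilinear form $T$ is the least number of terms in a sum equal to $T$, each term being a product of two forms on complementary nonempty sets of arguments (Naslund, 2020).

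**Proposition 4.** *For a real $b$-linear form $T$ with $b\ge2$, the least cost $c$ of a continuous protocol computing $T$ satisfies $4^{-b}\,\mathrm{PR}(T)\le c\le2\,\mathrm{PR}(T)$.*

## 5 Conclusions

Treewidth determines the order at which a temporal motif statistic can be computed. Coupled treewidth determines the order at which it can be computed with less than a constant fraction of the size of the histories. The second threshold remains meaningful when timestamps are distinct.

Several questions remain. Theorem 1 concerns exact computation, and we have error bounds only for window kernels. The networks are deterministic and continuous; some such restriction is needed, because a discontinuous encoder can store a history in one real number. Our model also excludes recurrent memories and architectures with one token per event, including the Transformer implementation of Wang et al. A classification for recurrent memories would be a natural next step.

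## Appendix A. An introduction to the tools

**Fact A (Özaydin, 1987; Volovikov, 1996).** Let $H\cong\mathbb Z_2^a$ act cellularly on a finite $(N-1)$-connected complex $X$. Let $W$ be a real representation of $H$ of dimension at most $N$, with no nonzero fixed vector. Then every continuous equivariant map $X\to W$ has a zero.

We mostly use the join $X_N(H)$ of $N+1$ copies of $H$. Its points are formal convex combinations $u=\sum_{j=0}^N\lambda_j\tau^{(j)}$, with $\tau^{(j)}$ in the $j$-th copy. It is $N$-dimensional and $(N-1)$-connected, and $H$ acts freely on it.

**Fact B.** The *geometric rank* $\mathrm{GR}(T)$ of a $b$-linear form is the codimension of the complex variety $\{(v_1,\dots,v_{b-1}):T(v_1,\dots,v_{b-1},\cdot)=0\}$. It does not increase under restriction to subspaces, and each set $\{T:\mathrm{GR}(T)\le R\}$ is closed (Kopparty et al., 2020). Over $\mathbb C$,

$$\mathrm{PR}(T)\le(2^{b-1}-1)\,\mathrm{GR}(T)$$

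(Cohen & Moshkovitz, 2023, Corollary 3; a larger constant follows from Schmidt, 1985).

**Fact C (Seymour & Thomas, 1993).** If a graph $\Gamma$ has treewidth greater than $k$, it has a *haven* $\beta$. This assigns a component $\beta(P)$ of $\Gamma-P$ to each set $P$ of at most $k+1$ vertices, so that $P\subseteq P'$ implies $\beta(P')\subseteq\beta(P)$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

#### B.1.1 The upper bounds

**Part (a).** We use variable elimination, as in Geerts & Reutter (2022). A term that factors over $\pi$ equals $\sum_\varphi\prod_B\Theta_B$, where $\Theta_B=g_B[(A_{\varphi(e)})_{e\in B}]$ depends only on $\varphi|_{V(B)}$. Since $\mathrm{tw}(F^\pi)\le k$, the pattern vertices can be summed out one at a time so that each new factor depends on at most $k$ nodes.

One layer performs one elimination, with $w$ playing the eliminated vertex. The encoder multiplies the factors involving that vertex. It reads original factors from $A[\mathbf s,w]$ and created factors from $\mathbf y$. The update appends the sum over $w$ to the embedding. We treat the terms of $f$ in turn, and the output combines the remaining constants. Nothing depends on $n$ or $m$.

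**Upper bound in (b).** Fix $n$. We code a multiset of at most $n$ vectors in $\mathbb R^d$ by its size and its sorted, zero-padded projections on $2dn$ directions, any $d$ of which are independent (compare Balan et al., 2022). The code is continuous and proper, and has length $O(d)$. It is also injective. Two multisets together contain at most $2n$ vectors, and a nonzero difference is orthogonal to fewer than $d$ directions. So each vector is separated from all the others by some direction, which reveals its multiplicity.

Write $f$ using patterns of treewidth at most $k$, and let $L$ be their largest number of vertices. Take $L$ layers. Each encoder copies $A[\mathbf s,w]$ into $O(m)$ coordinates, listing equalities, sizes and sorted timestamps. Each update appends the code of its multiset. All dimensions are $O(m)$. Let $Y(G)$ be the analogous code of the multiset of final embeddings.

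If $Y(G)=Y(G')$, induction on layers shows that every order-$k$ network of depth $L$, continuous or not, has equal outputs on $G$ and $G'$. Expand

$$\kappa[(A_{\varphi(e)})_e]=\sum_{(\xi_e)}\kappa[(\xi_e)_e]\prod_e\mathbf 1[A_{\varphi(e)}=\xi_e],$$

where each $\xi_e$ ranges over the finitely many histories of $G$ and $G'$. The elimination above sums each product over $\varphi$. Hence $f(G)=f(G')$.

So $f=\Phi\circ Y$ on $\mathcal G(n,m)$. Since $Y$ is continuous and proper, it is a closed map. Thus $\Phi$ is continuous on the closed image of $Y$, and Tietze's theorem extends it to a continuous output map. ∎

#### B.1.2 Regular decompositions of a kernel

For $|B|\ge2$, call a continuous $g:\mathbb R^B\to\mathbb R$ *reducible* if it is a finite sum of products $a(t_S)\,c(t_{B\setminus S})$, with $a,c$ continuous and $\emptyset\ne S\ne B$. The set $S$ may vary between terms. Reducible functions form a vector space. Karam (2022) proves related statements for finite tensors.

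**Lemma 5.** *If the complex partition rank of the array $g|_{Q^B}$ is bounded over all finite $Q\subset\mathbb R$, then $g$ is reducible.*

*Proof.* For each $Q$, take a decomposition with the same fixed number of terms for each $S$, padding with zeros. Extend its factors by zero outside the grid. Take an ultrafilter on the finite sets $Q$ that contains every family $\{Q:Q\supseteq Q_0\}$. The ultraproduct is a finite decomposition of $g$ on all of $\mathbb R^B$. Its factors are arbitrary functions into a field $\mathbb F\supseteq\mathbb C$.

A *slice* on $S$ is a function obtained from $g$ by fixing the variables outside $S$. Process the nonempty proper subsets $S$ of $B$ in order of nonincreasing size. We maintain an expression for $g$ as an $\mathbb F$-linear combination of products over partitions with at least two blocks, in which every factor on a processed set is a slice.

To process $S$, write

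$$g=\sum_{i=1}^\rho a_i(t_S)\,c_i(t_{B\setminus S})+g'.$$

Here $g'$ collects the products having no factor on $S$, and each $c_i$ is a product of existing factors. By keeping a maximal independent subfamily of the $c_i$ and merging the $a_i$, we may assume that the $c_i$ are linearly independent. Choose points $z_1,\dots,z_\rho$ such that the matrix $(c_i(z_j))$ is invertible. Each $a_i$ is then a linear combination of the functions $g(\cdot,z_j)-g'(\cdot,z_j)$.

The function $g(\cdot,z_j)$ is a slice. Consider a product in $g'$, evaluated at $z_j$. If it has a factor on a strict superset of $S$, that factor is a slice, and the product becomes a multiple of a slice on $S$. Otherwise it becomes a product of factors on proper subsets of $S$, which are not yet processed. Substituting for the $a_i$ therefore preserves the invariant.

At the end, all factors are slices, so they are real and continuous. Apply to the coefficients an $\mathbb R$-linear map $\mathbb F\to\mathbb R$ that fixes 1. ∎

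The next step follows polynomial regularization (Green & Tao, 2009; Ananyan & Hochster, 2020).

**Lemma 6.** *Every kernel has a* regular decomposition *$\kappa=\sum_\pi\kappa_\pi$ with $\kappa_\pi\in\bigotimes_{B\in\pi}U_B$. Here each $U_B$ is a finite-dimensional space of continuous functions on $\mathbb R^B$, containing no nonzero reducible function if $|B|\ge2$.*

*Proof.* Start with the single factor $\kappa$, and process the sets $B$ in order of nonincreasing size. If $|B|\ge2$, split the span of the current factors on $B$ into its reducible subspace and a complement $U_B$. Expand the reducible parts into products. This creates new factors only on smaller sets. If $|B|=1$, let $U_B$ be the whole span. ∎

#### B.1.3 An equivariant family of histories

In this subsection, $H$ is a subgroup of $\{\pm1\}^E$ and $X=X_N(H)$. A map $\nu_e$ from $X$ to a vector space is *equivariant* if $\nu_e(\tau u)=\tau_e\nu_e(u)$ for all $\tau\in H$.

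**Lemma 7.** *Let $B\subseteq E$ have $|B|\ge2$, with $\prod_{e\in B}\tau_e=1$ for all $\tau\in H$.*

*(i) Let $U$ be a space of real multilinear forms on finite-dimensional spaces $(W_e)_{e\in B}$, whose nonzero members have geometric rank at least $N+\dim U$. For every linear $\theta:U\to\mathbb R$ there are continuous equivariant maps $\nu_e:X\to W_e$ with $g(\nu(u))=\theta(g)$ for all $g\in U$ and $u\in X$.*

*(ii) A space $U_B$ from Lemma 6 satisfies this hypothesis when each $W_e$ consists of the signed measures of total mass zero on a suitable finite set $Q\subset\mathbb R$.*

*Proof.* (i) Let $e_*$ be the last argument and $B'=B\setminus\{e_*\}$. Let $\Sigma$ be the set of $v\in\prod_{e\in B'}W_e$ such that $g(v,\cdot)=0$ for some $g$ in the unit sphere of $U$. Each $g$ contributes a set of real codimension at least $N+\dim U$. So the semialgebraic set $\Sigma$ has codimension at least $N+1$.

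For $e\in B'$ and vectors $a_{j,e}\in W_e$, define the equivariant map

$$\nu_e\Big(\sum_j\lambda_j\tau^{(j)}\Big)=\sum_j\lambda_j\tau^{(j)}_e\,a_{j,e}.$$

For fixed $u$, the map $a\mapsto(\nu_e(u))_{e\in B'}$ is a linear surjection. The choices of $a$ that land in $\Sigma$ thus have codimension at least $N+1$. Since $X$ is a finite union of $N$-simplices, some $a$ avoids $\Sigma$ for every $u$.

Define $M(u):W_{e_*}\to U^*$ by $(M(u)w)(g)=g((\nu_e(u))_{e\in B'},w)$. Avoiding $\Sigma$ means that $M(u)$ is onto. Let $\nu_{e_*}(u)$ be the least-norm solution of $M(u)w=\theta$, which is continuous in $u$. It is equivariant because $M(\tau u)=\tau_{e_*}M(u)$.

(ii) Let $C_Q$ be the set of unit vectors of $U_B$ whose form on these measures has geometric rank below $N+\dim U_B$. By Fact B, the sets $C_Q$ are compact and shrink as $Q$ grows. If none is empty, some $g$ lies in all of them.

Write $\delta_t$ for the point mass at $t$. By Fact B, the function $g^0(t)=g[(\delta_{t_e}-\delta_0)_{e\in B}]$ then has bounded partition rank on finite grids. The difference $g-g^0$ is a finite sum of functions that each ignore a variable. So $g$ also has bounded partition rank, and Lemma 5 makes it reducible. This contradicts the choice of $U_B$. ∎

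The measures of Lemma 7 have real weights and uncontrolled support. The next lemma replaces them by histories of only $N+1$ events. This is what makes the final bound linear.

**Lemma 8.** *Suppose $\prod_{e\in E}\tau_e=1$ on $H$. Let $(\nu_e)_{e\in E}$ be equivariant finite sums of point masses, with weights and positions continuous in $u\in X$. Suppose $\kappa[\nu(u)]>0$ on a closed set $Z\subseteq X$. Fix $e$ such that $\nu_e$ always has total mass zero. Then there are continuous families $x_e^+(u),x_e^-(u)$ of histories with $N+1$ events each, satisfying*

$$x_e^\epsilon(\tau u)=x_e^{\tau_e\epsilon}(u)\qquad(\tau\in H,\ \epsilon=\pm),\tag{1}$$

*such that positivity on $Z$ persists when $\nu_e$ is replaced by $x_e^+-x_e^-$.*

*Proof.* Let $g_u(t)$ be $\kappa[\nu(u)]$ with $\nu_e(u)$ replaced by $\delta_t$. This is jointly continuous, and $g_{\tau u}=\tau_eg_u$. Let $J$ be a compact interval containing the supports of all $\nu_e(u)$, and fix $o\in J$.

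For $u\in Z$, the function $g_u$ has positive integral against a measure of mass zero, so it is not constant on $J$. By compactness, its oscillation $\max_Jg_u-\min_Jg_u$ is at least some $\omega>0$ throughout $Z$. Fix $0<\eta<\omega/(2N+4)$.

Take an iterated barycentric subdivision of $X$ so fine that $|g_u-g_v|\le\eta$ on $J$ whenever $u,v$ share a simplex. Color its vertices $0,\dots,N$ by the dimension of the simplex of which they are the barycenter. The colors are $H$-invariant and distinct within each simplex.

For one vertex $v$ in each orbit, define paths $\alpha_v^\pm:[0,1]\to J$ as follows. Both move together from $o$ to a minimizer of $g_v$. Then $\alpha_v^-$ stays there, while $\alpha_v^+$ reaches a maximizer at parameter $1/(N+1)$ and stays there. Since the action is free, we may set $\alpha_{\tau v}^\epsilon=\alpha_v^{\tau_e\epsilon}$. For every vertex $v$,

$$g_v(\alpha_v^+(\lambda))-g_v(\alpha_v^-(\lambda))\ge0,$$

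and this difference equals the oscillation of $g_v$ when $\lambda\ge1/(N+1)$.

Suppose $u$ has barycentric coordinate $\lambda_c$ at the vertex $v_c$ of color $c$. Put

$$x_e^\epsilon(u)=\{\!\{\alpha_{v_c}^\epsilon(\lambda_c):c=0,\dots,N\}\!\},$$

using $o$ for absent colors. This is continuous because all paths start at $o$, and it satisfies (1). Some $\lambda_c$ is at least $1/(N+1)$. So for $u\in Z$,

$$\int g_u\,d(x_e^+-x_e^-)\ \ge\ (\omega-2\eta)-2(N+1)\eta\ >\ 0.\qquad∎$$

#### B.1.4 Graphs built from the histories

Put $f$ in *normal form*: its patterns are pairwise non-isomorphic, and each kernel is nonzero and invariant under the automorphisms of its pattern. Automorphisms act on both vertices and edges. This form is obtained by merging terms and averaging kernels. Let $R$ exceed the numbers of vertices and of edges of every pattern.

Fix a term $(F,\kappa)$, a partition $\pi$ of $E$, and histories $x_e^\pm$. For $v\in V(F)$, let $\pi(v)$ be the set of blocks $B$ with $v\in V(B)$, and let

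$$\Omega_v=\Big\{a\in\{\pm1\}^{\pi(v)}:\prod_Ba_B=1\Big\}.$$

For each $B\in\pi(v)$, choose an edge $e(v,B)\in B$ incident with $v$. Consider an edge $e=vv'$ in block $B$, with $a\in\Omega_v$ and $a'\in\Omega_{v'}$. Let $\chi_e(a,a')$ be the product of $a_B$, if $e=e(v,B)$, and of $a'_B$, if $e=e(v',B)$. An empty product is 1. Every choice of one element from each $\Omega_v$ gives $\prod_e\chi_e=1$.

Take $\sigma\in\{\pm1\}^E$ and integers $p_v,q_e\in\{1,\dots,R\}$. The graph $G_{\sigma,p,q}$ has nodes $(v,a,i)$ with $a\in\Omega_v$ and $1\le i\le p_v$. We call $v$ the *type* of the node; the network is not given the types. The history between $(v,a,i)$ and $(v',a',i')$ is

$$\sum_{e\text{ joining }v,v'}q_e\;x_e^{\sigma_e\chi_e(a,a')}.$$

These graphs have at most $n_0$ nodes, where $n_0$ depends only on $f$. Write $\sigma^e$ for $\sigma$ with coordinate $e$ negated.

**Lemma 9.** *If $\kappa[(x_e^+-x_e^-)_e]\ne0$, then for every edge $e$ there are $\sigma,p,q$ with $f(G_{\sigma,p,q})\ne f(G_{\sigma^e,p,q})$.*

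*Proof.* The value $f(G_{\sigma,p,q})$ is a polynomial in $(p,q)$ of degree less than $R$ in each variable. Its values on our grid therefore determine its coefficient $C_\sigma$ of $\prod_vp_v\prod_eq_e$.

To compute this coefficient, expand the contribution of a pattern $F'$. Each vertex of $F'$ chooses a type $v$ and contributes $p_v$. Each edge chooses a compatible edge $e$ of $F$ and contributes $q_e$. Our monomial arises exactly when these choices form an isomorphism $F'\to F$. By the normal form,

$$C_\sigma=|\mathrm{Aut}\,F|\sum_{a\in\prod_v\Omega_v}\kappa\big[(x_e^{\sigma_e\chi_e(a)})_e\big].$$

Multilinearity and $\prod_e\chi_e=1$ give

$$\sum_\sigma\Big(\prod_e\sigma_e\Big)C_\sigma=|\mathrm{Aut}\,F|\cdot\prod_v|\Omega_v|\cdot\kappa[(x_e^+-x_e^-)_e]\ne0.$$

If the conclusion failed for $e$, then $C_\sigma=C_{\sigma^e}$ for all $\sigma$, and this sum would vanish. ∎

Call a block $B$ *odd* for $\gamma\in\{\pm1\}^E$ if $\prod_{e\in B}\gamma_e=-1$. Let $H_\pi$ be the group of sign vectors with no odd block.

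For fixed $p,q$, the graphs $G_\sigma=G_{\sigma,p,q}$ share a node set. The *averaged run* of a network processes them all at once. Before each update, it replaces every encoder output $\mathbf z_\sigma(\mathbf s,w)$ by

$$\bar{\mathbf z}_\sigma(\mathbf s,w)=\frac1{|H_\pi|}\sum_{\tau\in H_\pi}\mathbf z_{\tau\sigma}(\mathbf s,w).$$

**Lemma 10.** *If $\mathrm{tw}(F^\pi)>k$, there is an edge $e$ such that the averaged run of every order-$k$ network has equal outputs at $\sigma$ and $\sigma^e$, for all $\sigma,p,q$.*

*Proof.* Let $\beta$ be a haven of $F^\pi$. Say that $B$ *meets* a vertex set if $V(B)$ intersects it. Let $K_P$ be the group of sign vectors all of whose odd blocks meet $\beta(P)$. Then $H_\pi\subseteq K_{P'}\subseteq K_P$ for $P\subseteq P'$.

A *move at $v$* chooses distinct $B,B'\in\pi(v)$ and negates $a_B$ and $a_{B'}$ in every node of type $v$. For all $\sigma$ at once, this is an isomorphism $G_\sigma\to G_{\gamma'\sigma}$, where $\gamma'$ negates $e(v,B)$ and $e(v,B')$. It therefore respects the averaged run. Multiplication by $\gamma'$ changes the parities of exactly $B$ and $B'$. We need the following observation.

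> $(*)$ If $P\subseteq P'$, $|P'|\le k+1$ and $\gamma\in K_P$, then moves at vertices of $\beta(P)$ turn $\gamma$ into an element of $K_{P'}$.

Indeed, $\beta(P)$ is connected in $F^\pi$. So the blocks meeting it are linked through common vertices in $\beta(P)$. Each odd parity can be passed along these links to a block meeting $\beta(P')\subseteq\beta(P)$.

Write $P(\mathbf s)$ for the set of types in $\mathbf s$. We show by induction on layers that

$$\mathbf h_{\gamma\sigma}(\mathbf s)=\mathbf h_\sigma(\mathbf s)\qquad\text{for all }\sigma\text{ and all }\gamma\in K_{P(\mathbf s)}.\tag{2}$$

This holds at layer 0.

*Messages.* Let $P'=P(\mathbf s,w)$ and $\gamma\in K_{P'}$. By induction, $\mathbf y_\sigma(\mathbf s,w)$ is invariant under $K_{P'}$. Each odd block of $\gamma$ contains an edge with an endpoint outside $P'$. Negating one such edge in each odd block gives $\tau_0\in H_\pi$ that agrees with $\gamma$ on all edges inside $P'$. Thus, for every $\tau\in H_\pi$, the encoder at $(\mathbf s,w)$ receives the same input at $\tau\gamma\sigma$ as at $\tau\tau_0\sigma$. Averaging over $\tau$ shows that the message $(\mathbf y,\bar{\mathbf z})$ is invariant under $K_{P'}$.

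*Aggregation.* Let $\gamma\in K_{P(\mathbf s)}$, and fix a type $c$. Apply $(*)$ with $P=P(\mathbf s)$ and $P'=P\cup\{c\}$. The moves fix $\mathbf s$ and permute the nodes of type $c$. By the previous paragraph, the multiset of messages from these nodes is therefore the same at $\gamma\sigma$ and at $\sigma$. Taking the union over $c$ proves (2).

*Output.* Let $\gamma\in K_\emptyset$. For each sequence of $k$ types, apply $(*)$ with $P=\emptyset$ and $P'$ the set of these types. By (2), the tuples with that type sequence have the same multiset of embeddings at $\gamma\sigma$ and at $\sigma$. So the output is invariant under $K_\emptyset$.

Finally, $\beta(\emptyset)$ is not a single vertex $v$, since it contains $\beta(\{v\})$. Being connected, it meets some block. For any edge $e$ of that block, negation of coordinate $e$ belongs to $K_\emptyset$. ∎

#### B.1.5 The lower bounds

**Part (c).** Since $k<\mathrm{tw}(f)$, the normal form has a term $(F,\kappa)$ with $\mathrm{tw}(F)>k$. Choose $t^*$ with $\kappa(t^*)\ne0$. Take $\pi$ to consist of singletons, with $x_e^+=\{t_e^*\}$ and $x_e^-=\emptyset$. Then $H_\pi$ is trivial, so the averaged run is the true run. Lemmas 9 and 10 give the two graphs. ∎

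**Lower bound in (b).** Take a regular decomposition of each kernel in the normal form. Since $k<\mathrm{ctw}(f)$, some term $(F,\kappa)$ has a partition $\pi$ with

$$\kappa_\pi\ne0\qquad\text{and}\qquad\mathrm{tw}(F^\pi)>k.\tag{3}$$

For this term, choose such a $\pi$ with the fewest blocks. Merging blocks only adds edges to $F^\pi$. Hence every other $\pi'$ with $\kappa_{\pi'}\ne0$ has a block that is not a union of blocks of $\pi$. Replacing $f$ by $-f$ if necessary, choose $t^*$ with $\kappa_\pi(t^*)>0$.

For large $m$, put $N=\lfloor m/R^2\rfloor-1$, $H=H_\pi$ and $X=X_N(H)$.

*Step 1: histories detected by $f$.* For each block $B\in\pi$ with $|B|\ge2$, apply Lemma 7 to $U_B$ with $\theta(g)=g(t_B^*)$. For each singleton block $\{e\}$, put $\nu_e=\delta_{t_e^*}$. This is equivariant because $\tau_e=1$ on $H$. We obtain

$$\kappa_\pi[\nu(u)]=\kappa_\pi(t^*)\qquad\text{for all }u\in X.$$

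Let $\Psi(u)$ list the numbers $g[(\nu_e(u))_{e\in S}]$, where $S\subseteq E$ is not a union of blocks of $\pi$ and $g$ runs over a basis of $U_S$. Its length $c_0$ does not depend on $N$. Each coordinate transforms by the character $\tau\mapsto\prod_{e\in S}\tau_e$. This character is nontrivial on $H$, because $S$ splits a block.

On $Z=\Psi^{-1}(0)$, every $\kappa_{\pi'}[\nu(u)]$ with $\pi'\ne\pi$ vanishes. So $\kappa[\nu(u)]>0$ on $Z$.

Keep $\Psi$ and $Z$ fixed. Apply Lemma 8 in turn to every edge in a block of size at least two. For singleton blocks, take $x_e^+=\{t_e^*\}$ and $x_e^-=\emptyset$. The resulting histories satisfy (1), and

$$\kappa\big[(x_e^+(u)-x_e^-(u))_e\big]>0\qquad(u\in Z).\tag{4}$$

The graphs $G_{\sigma,p,q}(u)$ built from them have at most $R^2(N+1)\le m$ events per pair.

*Step 2: a point at which averaging changes nothing.* Suppose a network of order $k$ and encoding size $D$ computes $f$ on $\mathcal G(n_0,m)$. Let $\Delta(u)$ list the differences $\mathbf z_\sigma-\bar{\mathbf z}_\sigma$ in its averaged runs, over all layers and all $\sigma,p,q,\mathbf s,w$. This is continuous in $u$. It has at most $c_1D$ coordinates, where $c_1$ depends only on $f$ and $k$.

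By (1), $G_{\sigma,p,q}(\tau u)=G_{\tau\sigma,p,q}(u)$. So $\Delta$ is equivariant when $H$ acts by translating the index $\sigma$. Its values lie in the space of arrays that sum to zero along every coset of $H$. This representation has no nonzero fixed vector.

Suppose $c_0+c_1D\le N$. Fact A, applied to $(\Psi,\Delta)$, gives $u\in Z$ with $\Delta(u)=0$. At this $u$, the averaged runs are the true runs. Lemma 10 then gives an edge $e$ with

$$f(G_{\sigma,p,q}(u))=f(G_{\sigma^e,p,q}(u))\qquad\text{for all }\sigma,p,q.$$

This contradicts (4) and Lemma 9. Hence $D>(N-c_0)/c_1=\Omega(m)$. The same bound holds for every $n\ge n_0$, since $\mathcal G(n_0,m)\subseteq\mathcal G(n,m)$. ∎

**Remark.** The argument used only (3). Together with part (a), it shows that any regular decomposition of a normal form reveals the least order that suffices at constant size. In the example of Sec. 4.2, the function $b(t-t')$ is not reducible, because it restricts to identity matrices of every size. Averaging the kernel over automorphisms therefore gives a regular decomposition, and each of its partitions has $F^\pi=K_4$.

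### B.2 Proof of Theorem 2

Let $H$ now be the group of all $\tau\in\{\pm1\}^E$ with $\prod_e\tau_e=1$.

**Lemma 11.** *Let $X$ be as in Fact A, and let $x_e^\pm(u)$ be continuous families of inputs satisfying (1). Consider a continuous protocol of cost $c$ with $(|H|-1)c\le N$. Then, for some $u$, the inputs $(x_e^{\sigma_e}(u))_e$ have the same transcript for all $\sigma\in\{\pm1\}^E$.*

*Proof.* Let $Y_\sigma(u)\in\mathbb R^c$ be the transcript. Subtracting the mean from $(Y_\tau(u))_{\tau\in H}$ gives an equivariant map into a representation of dimension $(|H|-1)c$ with no nonzero fixed vector. By Fact A, there is $u$ at which all $Y_\tau(u)$ with $\tau\in H$ agree.

Let $\sigma\notin H$, and suppose its transcript agrees with this common one so far. The next message ignores some input $e$. It is therefore the same at $\sigma$ as at $\sigma^e\in H$. Induction finishes the proof. ∎

Consider dynamic graphs on the node set $V(F)$ with events only on edges of $F$. Under either hypothesis of the theorem, each encoder call misses some edge of $F$. The embeddings are continuous functions of earlier encoder outputs. So the network is a continuous protocol of cost $n^{k+1}D$, even if it knows the node names. We may assume $N\ge1$.

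Let $\mathcal P$ be the simplex of probability distributions on $H$. Let $X$ be the $N$-skeleton of the polytope $\mathcal P^{2N}$, with $H$ acting by translation in each factor. It is $(N-1)$-connected. In each $u=(u_1,\dots,u_{2N})\in X$, at least $N$ coordinates are point masses.

Choose $t^*\in[0,\delta]^E$ with $\kappa(t^*)=1$. Fix an edge $e_0$, and set $\zeta_{e_0}=-1$ and $\zeta_e=1$ for $e\ne e_0$. Create a *slot* for each pair $(j,\rho)$ with $1\le j\le2N$ and $\rho\in H$. Give the slots base times $T_{j,\rho}$ spaced $10\delta$ apart. The history $x_e^\epsilon(u)$ has one event in each slot, at time

$$T_{j,\rho}+t_e^*+3\delta\,\zeta_e\min\big\{1,\ r\cdot u_j(\{\tau:\tau_e\ne\epsilon\rho_e\})\big\}.$$

These histories are continuous in $u$, satisfy (1), and have $2^rN\le m$ events. Let $G_\sigma(u)$ carry $x_e^{\sigma_e}(u)$ on edge $e$.

Suppose all signs of $\sigma$ are positive. Whenever $u_j$ is the point mass at $\rho$, no event in slot $(j,\rho)$ is displaced, so this slot contributes at least 1. Hence $f(G_\sigma(u))\ge N$.

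Suppose instead that $\sigma\notin H$, and fix a slot $(j,\rho)$. Every $\tau\in H$ differs from $\sigma\rho$ in some coordinate. So for some edge $e$, the set $\{\tau:\tau_e\ne\sigma_e\rho_e\}$ has mass at least $1/r$. The event of $e$ is displaced by the full $3\delta$. It lies at least $2\delta$ from the event of any edge $e'$ with $\zeta_{e'}=-\zeta_e$, and such an edge exists because $r\ge2$. Events in different slots are also more than $\delta$ apart. An injective occurrence of $F$ needs one event from each of the $r$ edges, so $f(G_\sigma(u))=0$.

Lemma 11 gives a point $u$ at which these two graphs have equal outputs. ∎

### B.3 Proof of Corollary 3

At order $n-1$, the tuple $(\mathbf s,w)$ specifies a map from $V(F)$ to $V$. The encoder outputs its score if the map is injective, and zero otherwise. Summation gives $f$ with $D=1$.

Inclusion–exclusion writes $f$ using patterns with at most $n$ vertices, so $\mathrm{ctw}(f)\le n-1$. If $\mathrm{ctw}(f)\le n-2$, then Theorem 1(a) contradicts Theorem 2 for large $m$.

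For a star, the patterns in this expansion are stars with parallel edges, which have treewidth 1. Item 1 now follows from Theorem 1(b). Item 2 is Theorem 2 for the triangle, since equal outputs force an error of at least $N/2$. ∎

### B.4 Proof of Proposition 4

For the upper bound, announce both factors of each term in a partition rank decomposition.

For the lower bound, take a protocol of cost $c$. Let $E$ index the $b$ arguments, let $H$ be as in B.2, and put $N=(2^{b-1}-1)c$. Suppose $\mathrm{GR}(T)\ge N+1$. Lemma 7(i), with $U=\mathbb RT$, gives equivariant maps with $T(\nu(u))=1$ on $X_N(H)$. Apply Lemma 11 to $x_e^\epsilon=\epsilon\nu_e$. It gives inputs with equal transcripts on which $T$ takes the values $1$ and $-1$, a contradiction.

Thus $\mathrm{GR}(T)\le(2^{b-1}-1)c$. By Fact B, the complex partition rank is at most $(2^{b-1}-1)^2c$. Taking real parts at most doubles the number of terms, so $\mathrm{PR}(T)\le4^bc$. ∎
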